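# Exact Prevalence Cutoffs for Zero-Error Adaptive Semi-Quantitative Group Testing with Maximum-Load Readouts

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Pooled screening stops saving tests when too many people are infected. For binary assays, Ungar proved in 1960 that this happens at prevalence $(3-\sqrt5)/2\approx0.382$. Semi-quantitative group testing (SQGT) compares the cycle threshold ($Ct$) value of a pool with several thresholds, and we determine exactly how far this moves the cutoff. We consider independent, identically distributed samples, noiseless tests governed by the largest load in the pool, and the expected number of tests of zero-error adaptive schemes. With $L$ optimally placed thresholds, pooling beats individual testing in large populations if and only if the prevalence is below

$$1-\frac{\sqrt5-1}{2}\left(\frac23\right)^{L-1}.$$

For two thresholds this is about $0.588$. If the $L\ge2$ positive bins are equally likely, the cutoff is $L/(L+2)$. Both formulas follow from a criterion for arbitrary bin probabilities, which also determines the optimal saving per person within a factor of three.

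## INTRODUCTION

Group testing (GT) screens a population by running assays on mixtures of samples [1]. A qPCR assay returns a $Ct$ value, which carries more information than a positive or negative label. Nambiar et al. [2] used two $Ct$ thresholds in a two-stage protocol and reported 24% fewer tests than Dorfman's method at prevalence $0.02$. They observed that the benefit of pooling shrinks as prevalence grows, and that further thresholds bring diminishing returns. This raises the question of where the benefit ends, and how that point depends on the number of thresholds.

For one threshold, Ungar's theorem gives the answer [3]. Its nonadaptive counterpart is due to Aldridge [4] and was adapted to saturating counts in [2]. Much of the theory of SQGT concerns thresholds on the number of infected individuals in a pool [5–7]. When loads span many orders of magnitude, however, the $Ct$ value mainly reflects the largest load. Tests that report the worst of several categories go back to Kumar [8]. Wang, Gabrys and Vardy [9] introduced them for qPCR as *tropical* GT and designed schemes that add samples with delays. Paligadu, Johnson and Aldridge [10] analyzed nonadaptive schemes with finitely many levels and no delays. We are not aware of an earlier determination of the adaptive cutoff for $L\ge2$.

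We give a lower bound for all zero-error adaptive schemes in this model, together with a scheme that saves tests whenever the bound permits any saving. The scheme only pools pairs. With error-free assays, the relaxed protocol of [2] reduces to binary double pooling and so saves nothing above prevalence $0.382$. We show that two thresholds can save tests at every prevalence below $0.5879\ldots$, and at no higher prevalence.

## ALGORITHMS AND RESULTS

### Basics of the Cutoff Problem

There are $n$ individuals with independent *levels* $\ell_a\in\{0,\dots,L\}$, where $\Pr[\ell_a=j]=p_j>0$. Level $0$ means uninfected. We write $q=p_0$, so the prevalence is $p=1-q$. A test on a pool returns its *score*, the largest level in the pool. The Methods section relates this to $Ct$ values.

A scheme chooses pools adaptively and must identify the infected individuals with certainty. We denote its number of tests by $T$. Individual testing has $T=n$.

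The relevant parameters are the odds of each level against all lower levels:

$$Q_j=p_0+\dots+p_j,\qquad \theta_j=\frac{p_j}{Q_{j-1}},\qquad \prod_{i=1}^{j}(1+\theta_i)=\frac{Q_j}{q}. \tag{1}$$

### Semi-Quantitative Testing with Chained Pairs

Call an individual *fresh* if their sample has not been used. Our scheme adds a fresh individual to its follow-up tests, so that these tests cost nothing relative to individual testing.

Each positive level is designated in advance as *direct* or *chained*. The procedure $\mathrm{Probe}(a,j)$ finds the level of an individual $a$ known to satisfy $\ell_a\le j$.

1. Test $a$ with a fresh individual $b$. If the score exceeds $j$, record it as $\ell_b$ and repeat with a new $b$. Otherwise let $i\le j$ be the score. If $i=0$, declare both uninfected and stop.
2. Find $\ell_b$. Use an individual test if level $i$ is direct, and $\mathrm{Probe}(b,i)$ if it is chained.
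3. If $\ell_b<i$, conclude that $\ell_a=i$. Otherwise run $\mathrm{Probe}(a,i)$.

The scheme repeatedly runs $\mathrm{Probe}(a,L)$ on a fresh individual $a$. If the supply of fresh individuals runs out, everyone involved in the unfinished run is tested individually. Every conclusion is certain.

With a single direct level, this is essentially classical pairwise testing [3, 11]. With all levels chained, a completed run classifies $N$ individuals using $N-1$ tests. We show that $N$ has finite mean if every $\theta_j<1/2$. This condition constrains each level separately, so the total prevalence can be large.

### The Limits of Adaptive SQGT

Set $\epsilon_L=1$, and for $j=L,\dots,1$ define

$$\epsilon_{j-1}=\max\bigl\{0,\ (1-\theta_j-2\theta_j^2)\epsilon_j,\ (1+\theta_j)\epsilon_j-2\theta_j-\theta_j^2\bigr\}. \tag{2}$$

The second and third entries correspond to chained and direct levels. By induction, $0\le\epsilon_0\le\dots\le\epsilon_L=1$.

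**Theorem 1.** *Fix $p_0,\dots,p_L>0$ in the model above.*

*(a) For every $n$, every zero-error adaptive scheme, with pools of any size, satisfies $\mathbb E[T]\ge(1-q\epsilon_0)n$.*

*(b) There are zero-error schemes with pools of size at most two that satisfy $\mathbb E[T]\le(1-q\epsilon_0/3)n+o(n)$.*

*In particular, individual testing is optimal for every $n$ if and only if $\epsilon_0=0$.*

If the $Ct$ values of infected individuals have a continuous distribution, the thresholds can be placed to give any positive $p_1,\dots,p_L$ with sum $p$. The next theorem covers the best placement and the placement at equal quantiles.

**Theorem 2.** *In the same model, let $0<p<1$.*

*(a) Some choice of $p_1,\dots,p_L$ with sum $p$ admits a zero-error scheme with $\mathbb E[T]<n$ for some $n$ if and only if*

$$p<1-\frac{\sqrt5-1}{2}\left(\frac23\right)^{L-1}.$$

*(b) If $L\ge2$ and $p_1=\dots=p_L$, such a scheme exists if and only if $p<L/(L+2)$.*

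*Below either cutoff, a positive fraction of the tests can be saved as $n\to\infty$.*

The proofs are in the Supplementary Information. Rounded values of the cutoffs are as follows.

| Number of thresholds | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Optimal placement | 0.382 | 0.588 | 0.725 | 0.817 | 0.984 |
| Equally likely positive bins | 0.382 | 0.500 | 0.600 | 0.667 | 0.833 |

### Case Study of Two Thresholds

For $L=2$, the number of thresholds used in [2], Theorem 1 says that pooling saves tests exactly when

$$\Bigl(\theta_1<\tfrac12\ \text{ and }\ \theta_2+\theta_2^2<1\Bigr)\qquad\text{or}\qquad \frac{2\theta_1+\theta_1^2}{1+\theta_1}+\theta_2+\theta_2^2<1.$$

For example, take $(p_0,p_1,p_2)=(9,3,4)/16$. The prevalence is $0.4375$, so no zero-error binary scheme saves any tests. Here $\theta_1=\theta_2=1/3$. With both levels chained, Equations (3) and (4) below show that a run classifies 18 individuals with 17 tests on average.

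## Discussion

Each additional threshold multiplies the uninfected fraction at the cutoff by exactly $2/3$. The two constants in Theorem 2(a) have separate sources. The highest level can use individual follow-up tests, and so tolerates Ungar's conditional prevalence $0.382$. At the optimal placement the lower levels cannot afford such tests. They are chained, which requires conditional prevalence below $1/3$.

The results assume noiseless maximum-load readouts and zero error, and they place no limit on stages or on sample reuse. They do not cover the count-based model in the supplement of [2]. The factor of three in Theorem 1 is informative near the cutoff, but it does not determine the best test count at low prevalence, where larger pools are needed.

## Methods

### Modelling PCR tests

An individual with load $v$ has $Ct=-M\log_{10}v+B$. Given thresholds $\tau_1<\dots<\tau_L$, the individual's level is the number of thresholds exceeding this value. The last threshold defines positivity.

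After the dilution correction of [2], a pool of size $g$ has value $-M\log_{10}\sum_a v_a+B$. This lies between $\min_a Ct_a-M\log_{10}g$ and $\min_a Ct_a$. The pool's score therefore equals its largest individual level unless $\min_a Ct_a$ lies within $M\log_{10}g$ above a threshold. For pairs, this margin is about one cycle. As in [9, 10], our theorems concern the idealization in which the score always equals the largest level. No delays or unequal aliquots are used.

### Modelling testing schemes

There are finitely many level vectors, each of positive probability. A randomized zero-error scheme with finite $\mathbb E[T]$ is therefore a mixture of deterministic zero-error schemes with finite decision trees. It suffices to prove the lower bound for these.

## 1 Supplementary Information

### 1.1 Analysis of the pair scheme

We prove Theorem 1(b). First allow an unlimited supply of fresh individuals, and assume that every chained level has $\theta_j<1/2$. When discussing level $j$, write $\pi=p_j/Q_j$ and $s=1-\pi=1/(1+\theta_j)$.

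**Termination.** In a call $\mathrm{Probe}(a,j)$, the last partner $b$ of Step 1 has the prior level distribution conditioned on $\ell_b\le j$, independently of the past. The calls therefore form a branching process with types $(\ell_a,j)$. The index $j$ never increases from parent to child.

Call a call *tight* if $\ell_a=j$ and *slack* otherwise, and consider its children of the same index. At a direct level, their mean number is $\pi<1$. At a chained level:

- A tight call has two tight children with probability $\pi$, and one slack child otherwise.
- A slack call has one child of each kind with probability $\pi$, and none otherwise.

The mean matrix satisfies

$$\begin{pmatrix}2\pi&s\\ \pi&\pi\end{pmatrix}\begin{pmatrix}2\\1\end{pmatrix}=\begin{pmatrix}1+3\pi\\3\pi\end{pmatrix}<\begin{pmatrix}2\\1\end{pmatrix},$$

since $\pi<1/3$. The process is thus subcritical at every index, and the total number of calls has finite mean. Each call draws at most $1/q$ fresh individuals on average in Step 1. Hence the number $N$ of individuals in a run has finite mean.

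**Counting tests.** Consider $\mathrm{Probe}(a,j)$, including its descendants, with $\ell_a$ drawn from the prior conditioned on $\ell_a\le j$. Define:

- $v_j$, the expected number of individual tests;
- $y_j$, the expected number of pair tests with score $0$;
- $w_j$, the expected number of individual tests with score $0$.

Put $v_0=w_0=0$ and $y_0=1$, and let $c_j$ stand for any of the three sequences. Conditional on $\ell_a,\ell_b<j$, the expected count is $c_{j-1}$.

At a chained level, the expected counts $\alpha$ and $\beta$ for tight and slack calls satisfy

$$\alpha=2\pi\alpha+s\beta,\qquad \beta=\pi(\alpha+\beta)+sc_{j-1}.$$

It follows that $c_j=\pi\alpha+s\beta=s^2c_{j-1}/(1-3\pi)$.

At a direct level, $c_j=s^2c_{j-1}+s^2d_j+\pi c_j$, where $s^2d_j$ is the probability that $i=j$ and Step 2 performs a counted test. Thus $d_j$ equals $2\theta_j+\theta_j^2$ for $v$, zero for $y$, and $\theta_jq/Q_{j-1}$ for $w$.

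Setting $d_j=0$ at chained levels, we obtain

$$c_j=\frac{c_{j-1}+d_j}{\lambda_j},\qquad \lambda_j=\begin{cases}1-\theta_j-2\theta_j^2&\text{if $j$ is chained},\\ 1+\theta_j&\text{if $j$ is direct}.\end{cases} \tag{3}$$

Every uninfected individual in a run belongs to exactly one test of score $0$. Since $N$ is a stopping time for the sequence of levels, Wald's identity gives

$$q\,\mathbb E[N]=2y_L+w_L. \tag{4}$$

**Choosing the designations.** If $\epsilon_0=0$, individual testing proves the claim. Otherwise, make level $j$ chained if the second entry attains the maximum in (2), and direct if not. In the first case that entry is positive, so $\theta_j<1/2$ as required.

Equations (2) and (3) give $\epsilon_j-v_j=(\epsilon_{j-1}-v_{j-1})/\lambda_j$ and $y_j=(\lambda_1\cdots\lambda_j)^{-1}$. Hence

$$1-v_L=\epsilon_0y_L.$$

The ratio $w_j/y_j$ is unchanged at a chained level. At a direct level it increases by $\theta_j(q/Q_{j-1})\lambda_1\cdots\lambda_{j-1}$, which is at most $\theta_j$ by (1). At such a level, (2) also gives $\theta_j\le\epsilon_j-\epsilon_{j-1}$. Summing shows that $w_L\le y_L$. By (4),

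$$\frac{1-v_L}{\mathbb E[N]}\ge\frac{q\epsilon_0}{3}.$$

**Finite populations.** Let successive runs involve $N_1,N_2,\dots$ individuals and use $I_1,I_2,\dots$ individual tests. Let $K\le n$ be the first index with $N_1+\dots+N_K\ge n$. On $n$ individuals the scheme uses $n-K$ pair tests, so

$$T\le n-K+\sum_{r\le K}I_r+N_K.$$

Wald's identity gives $\mathbb E[K]\ge n/\mathbb E[N]$ and $\mathbb E\sum_{r\le K}I_r=v_L\mathbb E[K]$. Also $\mathbb E[N_K]\le\mathbb E\max_{r\le n}N_r=o(n)$, because $N$ is integrable. This proves Theorem 1(b). ∎

### 1.2 Lower bounds for adaptive binary GT

Consider a deterministic zero-error binary scheme in which individuals are independently positive with odds $\theta$. Delete from each pool everyone who appeared in an earlier negative test, and discard tests that become empty. Call a remaining test *stale* if all its members have been tested before. Define

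$$\begin{aligned}
X&=\mathbb E\sum_{\text{negative tests}}(\text{pool size}-1),\\
W&=\mathbb E[\#\text{positive tests}-\#\text{positive individuals}],\\
F&=\mathbb E[\#\text{stale tests}].
\end{aligned}$$

The scheme saves $X-W$ tests on average. Part (a) of the next lemma therefore recovers Ungar's lower bound. Part (b) measures the additional cost of avoiding stale tests.

**Lemma 3.** *Let $\gamma=\theta/(2+\theta)$.*

*(a) $W\ge(\theta+\theta^2)X$.*

*(b) If $\theta+\theta^2\le1$, then $W+\gamma F\ge(\theta+2\theta^2)X$.*

*Proof.* A configuration $x$ is a set of positive individuals, with probability $\mu(x)$. We write $x+a$ and $x-a$ for adding and removing an individual, so $\mu(x+a)=\theta\mu(x)$.

Let $P_t$ be the pool at node $t$ of the decision tree. A configuration *reaches* $t$ exactly when it avoids every negative pool and meets every positive pool on the path to $t$. If $x$ reaches $t$, so does $x\cup A$ for every $A\subseteq P_t$, because $P_t$ is disjoint from the earlier negative pools.

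A *visit* is a pair $(x,t)$ such that $x$ reaches $t$. Its weight is $\mu(x)$. The visit is *negative* if $x\cap P_t=\emptyset$, it *isolates* $a$ if $x\cap P_t=\{a\}$, and it is *crowded* otherwise.

Every $a\in x$ is isolated at least once in the run of $x$, since otherwise $x$ and $x-a$ would be indistinguishable. Call every isolation of $a$ after the first a *repeat*. Then $W$ is the total weight of the repeats and the crowded visits.

If $(y,t)$ is a visit and $a\in y$, then $y-a$ reaches $t$ if and only if $a$ was not isolated before $t$. In particular, if $a$ is first isolated at $t$, then $(y-a,t)$ is a negative visit. We call it the *origin* of $a$ in $y$.

**Step 1: proof of (a).** Fix a negative visit $(x,t)$ with $|P_t|=k\ge2$. Take distinct $a,b\in P_t$ and put $z=x+a+b$. The configurations $x+a$, $x+b$ and $z$ all reach $t$ and answer positively there. Their runs then agree until the first later node $t'$ with

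$$\emptyset\ne z\cap P_{t'}\subseteq\{a,b\}. \tag{5}$$

This node exists because the scheme distinguishes the three configurations. At $t'$, either $a$ is isolated for the second time in $x+a$, or $b$ is isolated for the second time in $x+b$.

Consequently, for all but at most one $a\in P_t$, the run of $x+a$ isolates $a$ a second time. Assign these second isolations to $(x,t)$. Also assign to it the crowded visits $(x\cup A,t)$ with $A\subseteq P_t$ and $|A|\ge2$.

No visit is assigned twice: a second isolation determines its origin, and a crowded visit $(y,t)$ determines $x=y\setminus P_t$. The weight assigned to $(x,t)$ is at least

$$\mu(x)\Bigl[(k-1)\theta+\sum_{i\ge2}\binom ki\theta^i\Bigr]\ge(k-1)(\theta+\theta^2)\mu(x). \tag{6}$$

Summing proves (a).

**Step 2: moving credit to repeats.** Assume now that $\theta+\theta^2\le1$. Give each repeat and each crowded visit a credit equal to its weight. Give each visit to a stale node a further credit of $\gamma$ times its weight. The total credit is $W+\gamma F$. It suffices to collect $(k-1)(\theta+2\theta^2)\mu(x)$ for every negative visit $(x,t)$ with $|P_t|=k$.

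We first arrange that every repeat $(y,t)$ holds at least

$$(1+\gamma)\mu(y)\ \text{ if }|P_t|=1,\qquad (1+\theta)\mu(y)\ \text{ if }|P_t|\ge2. \tag{7}$$

In the first case the node is stale, so nothing needs to be done.

In the second case, put $u=y\setminus P_t$, which does not reach $t$. Let $S$ be the set of $a\in P_t$ for which $u+a$ reaches $t$. The visits $(u+a,t)$ with $a\in S$ are repeats, each of weight $\mu(y)$. Share among them the credit of the visits $(u+a+b,t)$, where $\{a,b\}\subseteq P_t$ meets $S$. These crowded visits each have weight $\theta\mu(y)$, and they were not assigned in Step 1.

There are at least $|S|$ such pairs unless $S=P_t$ and $|S|=2$. In that exceptional case both members of $P_t$ were tested earlier, so $t$ is stale. The two repeats and the crowded visit then hold

$$(1+\gamma)(2+\theta)\mu(y)=2(1+\theta)\mu(y)$$

in total. This proves (7).

Each negative visit now collects the credit of the visits assigned to it in Step 1.

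- For $k\ge4$, the left side of (6) suffices, since $\binom k2\ge2(k-1)$.
- For $k=3$, it collects at least $[2\theta(1+\gamma)+3\theta^2+\theta^3]\mu(x)$. This suffices because $2/(2+\theta)+\theta\ge1$.
- For $k=2$, take $t'$ from (5). If $|P_{t'}|\ge2$, it collects at least $[\theta(1+\theta)+\theta^2]\mu(x)$, as required.

The remaining visits have $k=2$ and $|P_{t'}|=1$. Name the pair so that $P_{t'}=\{a\}$. Such a visit is short by at most

$$\theta(\theta-\gamma)\mu(x)=\gamma(1+\theta)\mu(z-a)\le\tfrac12\mu(z-a). \tag{8}$$

**Step 3: covering the shortfalls.** Three sources of credit have not been spent:

1. The credit for staleness on negative visits and on first isolations.
2. The credit on third and later isolations.
3. The credit on crowded visits $(y,t)$ in which $y\cap P_t$ has exactly two members, both isolated before $t$.

The third source is unspent because removing either or both members gives a configuration that does not reach $t$.

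Group the remaining negative visits by the pair $(z,t')$, which determines $a$. Write the members of one group as

$$(z-a-b_i,\ t_i),\qquad P_{t_i}=\{a,b_i\},\qquad 1\le i\le r,$$

with $t_1,\dots,t_r$ in order along the path to $t'$. By Step 1, the configurations $z$, $z-a$ and all $z-b_i$ reach $t'$. The $b_i$ are distinct, because $z-a-b_i$ reaches $t_i$ and so meets the earlier positive pools.

The last member takes the credit for staleness of $(z-a,t')$ and $(z,t')$. These are a negative visit and a first isolation, and no other group uses them. Their credit is $\gamma(1+\theta)\mu(z-a)$, which covers (8).

For $i<r$, put $b=b_i$, $c=b_{i+1}$ and $u=z-b-c$.

*Case A: $u$ reaches $t'$.* The run of $u$ isolates $a$ at $t_i$, $t_{i+1}$ and $t'$, so $(u,t')$ belongs to the second source. Member $i$ takes its credit, which is at least $\mu(u)=\mu(z-a)/\theta\ge\mu(z-a)$.

This credit is taken only once. Any earlier pool of size two that isolates $a$ in the run of $u$ must meet $z-a$, so it is $\{a,b\}$ or $\{a,c\}$. Both occur. Hence $(u,t')$ determines $\{b,c\}$, and therefore $z$ and $i$.

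*Case B: $u$ does not reach $t'$.* Some positive node $t''$ on the path then has $z\cap P_{t''}\subseteq\{b,c\}$. Equality holds because $z-b$ and $z-c$ reach $t'$.

- If $t''$ comes after $t_{i+1}$, use the visit $(z-a,t'')$. Its positive members $b$ and $c$ were isolated at $t_i$ and $t_{i+1}$.
- If $t''$ comes before $t_{i+1}$, use the visit $(z-b,t_{i+1})$. Its positive members $a$ and $c$ were isolated at $t_i$ and $t''$.

In both cases the visit belongs to the third source and has weight $\mu(z-a)$. Member $i$ takes half of this weight, which covers (8). Moreover, member $i$ is the origin of one of the visit's two positive members: of $b$ in the first case and of $a$ in the second. The visit is therefore charged at most twice.

All shortfalls are covered, which proves (b). ∎

### 1.3 Lower bounds for adaptive SQGT

We prove Theorem 1(a) by applying Lemma 3 at each level. Fix a deterministic zero-error scheme.

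**Lemma 4.** *The test outcomes determine every individual's level.*

*Proof.* Suppose two distinct level vectors give the same outcomes. Their coordinatewise maximum $\ell^*$ gives these outcomes too. One of the two vectors, say $\ell$, has $\ell_a<\ell^*_a$ for some $a$. Every test containing $a$ has score at least $\ell_a^*$, so under $\ell$ another member attains that score. That member also attains it under $\ell^*$. Changing $\ell_a^*$ to $0$ therefore changes no outcome, although it changes the infected set. This contradicts zero error. ∎

For $0\le j\le L$, let $A_j=\{a:\ell_a\le j\}$. For a test of score at most $j$, let $k_j$ be the number of its members that appeared in no earlier test of score at most $j$.

Every member of $A_j$ appears in a test of score at most $j$. For $j<L$, its level could otherwise be raised to $j+1$ without changing the outcomes. For $j=L$, this just says that everyone is tested. Thus the numbers $k_j$ sum to $|A_j|$. Summing over tests of score at most $j$, define

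$$X_j=\mathbb E\sum\max(k_j-1,0),\qquad Z_j=\mathbb E\sum\mathbf 1\{k_j=0\}.$$

Then

$$X_j-Z_j=\mathbb E|A_j|-\mathbb E[\#\text{tests of score at most }j]. \tag{9}$$

In particular, $X_L-Z_L=n-\mathbb E[T]$. Also $X_0\le qn$.

Generate the levels from independent bits $\xi_{a,1},\dots,\xi_{a,L}$, with $\Pr[\xi_{a,j}=1]=p_j/Q_j$. Let $\ell_a$ be the largest index whose bit is $1$, or $0$ if there is none. This gives the correct distribution.

Fix $j\ge1$ and condition on all bits with index other than $j$. This fixes $A_j$. A pool not contained in $A_j$ has a predetermined score. A pool inside $A_j$ has score $j$ if it contains an individual with $\xi_{a,j}=1$, and a predetermined lower score otherwise.

By Lemma 4, the tests of score at most $j$ therefore form a zero-error binary scheme on $A_j$ with odds $\theta_j$. Let $W_j$ and $F_j$ be its values of $W$ and $F$, averaged over the conditioning.

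After the deletions of Section 1.2, a negative pool of this scheme has size $k_{j-1}$. Its averaged value of $X$ is therefore $X_{j-1}$. The tests with $k_j=0$ are precisely the discarded tests, which have $k_{j-1}=0$, and the stale tests. Together with (9), this gives

$$Z_j=Z_{j-1}+F_j,\qquad X_j=X_{j-1}+F_j-W_j.$$

Hence

$$\epsilon_jX_j-Z_j=\bigl[\epsilon_jX_{j-1}-\epsilon_jW_j-(1-\epsilon_j)F_j\bigr]-Z_{j-1}. \tag{10}$$

We claim that the bracket is at most $\epsilon_{j-1}X_{j-1}$. If $\theta_j+\theta_j^2>1$, it is nonpositive by Lemma 3(a). Otherwise, Lemma 3 and $F_j\ge0$ confine $(W_j,F_j)$ to a region whose two corners are

$$X_{j-1}\,(\theta_j+2\theta_j^2,\ 0)\qquad\text{and}\qquad X_{j-1}\,(\theta_j+\theta_j^2,\ 2\theta_j+\theta_j^2).$$

The form $\epsilon_jW_j+(1-\epsilon_j)F_j$ has nonnegative coefficients, so it is minimized at a corner. At the two corners, the bracket equals $X_{j-1}$ times the second and third entries of (2), respectively. This proves the claim.

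Applying (10) for $j=L,\dots,1$ yields

$$n-\mathbb E[T]=\epsilon_LX_L-Z_L\le\epsilon_0X_0-Z_0\le q\epsilon_0n.\qquad∎$$

### 1.4 Derivation of the cutoffs

We prove Theorem 2. By Theorem 1, it suffices to decide when $\epsilon_0>0$.

The third entry of (2) equals $(1-\theta_j-\theta_j^2)\epsilon_j-(1-\epsilon_j)(2\theta_j+\theta_j^2)$. Therefore

$$\epsilon_{j-1}\le\max\{0,\,1-\theta_j-\theta_j^2\}\,\epsilon_j. \tag{11}$$

Suppose that $\epsilon_0>0$, and let $\varphi=(1+\sqrt5)/2$. By (11), every level has $1+\theta_j<\varphi$. If some $\theta_j\ge1/2$, the second entry of (2) is nonpositive, so the third must be positive. This requires

$$\epsilon_j>\frac{2\theta_j+\theta_j^2}{1+\theta_j}\ge\frac56.$$

Using (11) again, we conclude that

$$\theta_j\ge\tfrac12\quad\Longrightarrow\quad\theta_i<\tfrac16\ \text{ for all }i>j. \tag{12}$$

**Optimal thresholds.** If $\epsilon_0>0$, then by (12) at most one level has $\theta_j\ge1/2$. Equation (1) gives

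$$1/q<\varphi\,(3/2)^{L-1},$$

which is the inequality in Theorem 2(a).

Conversely, suppose this inequality holds. Choose positive $\theta_L<\varphi-1$ and $\theta_1,\dots,\theta_{L-1}<1/2$ with $\prod_j(1+\theta_j)=1/q$. These define a level distribution through (1). Then $\epsilon_{L-1}=1-\theta_L-\theta_L^2>0$, and the second entry of (2) keeps every subsequent value positive.

**Equally likely bins.** Here the $\theta_j$ decrease with $j$, with $\theta_1=p/(Lq)$ and $\theta_2=\theta_1/(1+\theta_1)$. If $p<L/(L+2)$, every $\theta_j$ is below $1/2$, so $\epsilon_0>0$. Otherwise $\theta_1\ge1/2$ and $\theta_2\ge1/3$, so (12) forces $\epsilon_0=0$. ∎
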